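# A square-root law for the risk-optimal impedance of a finite acoustic liner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impedance of a turbofan liner can be chosen by minimizing the conditional value-at-risk of the noise energy in a stochastic Helmholtz model. We solve this problem at high frequency for a straight circular intake with a liner of finite length. The optimal impedance grows like the square root of the wavenumber, its reactance is negative, and its leading order is characterized independently of the confidence level. After rescaling, every optimal impedance approaches the set of maximizers of an explicit error-function integral. The optimization is global over all impedances with positive resistance. Fixed impedances and Cremer's impedance achieve at most a vanishing fraction of the optimal noise reduction, and no wall treatment, passive or active, improves its order. The results are proved for the full Helmholtz equation, including edge diffraction and resonances near cut-off.

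*Keywords:* stochastic Helmholtz equation, conditional value-at-risk, optimal impedance, high-frequency asymptotics

## 1. Introduction

The liner in a turbofan intake is about as long as the intake radius, and the low-order duct modes emitted by the fan pass it at grazing incidence. Its impedance is usually selected by simulation. Cao, Hussaini and Yang [2] treated this selection as an optimization problem constrained by the Helmholtz equation. Yang and Gunzburger [1] took the wavenumber and the source amplitude to be random, and minimized the conditional value-at-risk (CVaR) of the noise energy. At confidence levels $0.5$, $0.75$ and $0.95$ they obtained approximately $0.86-1.20i$, $0.89-1.22i$ and $0.98-1.27i$. These impedances have a large negative reactance and hardly depend on the level. We ask whether a law lies behind such numbers: *where does the optimal impedance go as the wavenumber $k$ grows, and how much noise does it remove?*

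The classical analytical answer concerns an infinitely long liner. Cremer [3] and Tester [4] optimize the decay rate of the least attenuated mode and find an impedance proportional to $k$. For finite liners, optimal impedances were computed from modal expansions by Rice [5] and by Beckemeyer and Sawdy [6]. Posey [7] studied short ducts at high frequency. The existence theorems of [1] and, for wall shapes, of [8] do not locate the optimum.

The closest precedents for our answer come from diffraction theory. The field of a grazing wave on an impedance plane is described by an error function, as in the ground-wave theory of Sommerfeld and the parabolic equation method of Leontovich and Fock [9]. Korolkov and Shanin [10] apply this method to an impedance segment. Thomasson's variational approximation [11] describes a finite absorber through its radiation impedance. At grazing incidence, matching to that impedance already suggests the scale $\sqrt{kL}$ for length $L$, together with a negative reactance. These approximations concern open space. We know of no theorem that locates the global high-frequency optimum for a finite liner in a duct, even for a deterministic wavenumber.

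In this paper we prove such a theorem. There are two obstacles. First, nearly reactive liners carry weakly damped surface waves, which must be excluded as competitors without a uniform stability estimate. We do this by weak compactness, in the manner of $\Gamma$-convergence. Second, the liner edges excite long-lived modes near cut-off, whose stored energy could cancel the benefit of the liner. We control these modes through the field $\partial_xp+ikp$, which solves a mirrored duct problem driven mainly by the two edges.

The problem is formulated in Section 2. Section 3 states the law and Section 4 illustrates it. All proofs are given in Section 5.

## 2. The stochastic optimization problem

Let $\Sigma$ be the unit disc, with polar coordinates $(r,\theta)$, and let $D=(0,\ell)\times\Sigma$. Fix $I=(x_1,x_2)$ with $0<x_1<x_2<\ell$, and put $L=x_2-x_1$. The fan is $\Gamma_1=\{0\}\times\Sigma$, the liner is $\Gamma_2=I\times\partial\Sigma$, the rest of the wall is $\Gamma_3$, and the outlet is $\Gamma_4=\{\ell\}\times\Sigma$. For unit source amplitude, the model of [1] reads

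$$
\begin{cases}
\Delta p+k^2p=0&\text{in }D,\\
p=g&\text{on }\Gamma_1,\\
\partial_np+(ik/\xi)p=0&\text{on }\Gamma_2,\\
\partial_np=0&\text{on }\Gamma_3,\\
\partial_np+ikp=0&\text{on }\Gamma_4.
\end{cases}\tag{1}
$$

The profile $g$ is a fixed finite linear combination of hard-wall duct modes, that is, of Neumann eigenfunctions of $\Sigma$. This includes the plane wave and spinning modes. We assume that $G=\|g\|^2_{L^2(\partial\Sigma)}>0$.

For $k>0$ and $\operatorname{Re}\xi>0$, problem (1) has a unique solution in $H^1(D)$ [1, Theorem 1]. It depends continuously on $(k,\xi)$, because the variational operator is invertible and continuous in these parameters. We write

$$
E(k,\xi)=\int_D|p|^2,\qquad E_0=\ell\,\|g\|^2_{L^2(\Sigma)}.
$$

Without a liner, the solution $p^{\rm h}$ is obtained by multiplying each mode of $g$, with eigenvalue $\lambda^2$, by

$$
\frac{\kappa\cos\kappa(\ell-x)+ik\sin\kappa(\ell-x)}{\kappa\cos\kappa\ell+ik\sin\kappa\ell},\qquad \kappa=\sqrt{k^2-\lambda^2}.
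$$

This factor has modulus $1+O(k^{-2})$. Hence $p^{\rm h}$ is uniformly bounded for large $k$, and its energy is $E_0+O(k^{-2})$.

### 2.1. The risk measure

Let $k=K\eta$, where $K$ is a large parameter and $\eta$ is a random variable with values in a compact subset of $(0,\infty)$. The law of $\eta$ is arbitrary and may be a point mass. The source amplitude $\mu$ is a bounded complex random variable, independent of $\eta$, such that $|\mu|^2$ has no atoms.

For $\beta\in(0,1)$ we use the Rockafellar–Uryasev formula [12]

$$
\mathrm{CVaR}_\beta[X]=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac{\mathbb E[X-\alpha]^+}{1-\beta}\Big\}.\tag{2}
$$

Up to a constant factor, the problem of [1] without regularization is to minimize

$$
J_K(\xi)=\mathrm{CVaR}_\beta\big[\,|\mu|^2E(K\eta,\xi)\big]\qquad\text{over }\operatorname{Re}\xi>0 .
$$

We put $A_\beta=\mathrm{CVaR}_\beta[|\mu|^2]$.

## 3. The square-root law

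Let

$$
F(w)=e^{w^2}\operatorname{erfc}w=\sum_{j\ge0}\frac{(-w)^j}{\Gamma(1+j/2)} .
$$

For $\operatorname{Re}\zeta>0$ define

$$
\Phi(\zeta)=\operatorname{Re}\frac1\zeta\int_0^L(\ell-x_1-t)\,\Big|F\Big(\frac{e^{i\pi/4}}{\zeta}\sqrt{\frac t2}\Big)\Big|^2dt,
\qquad
\Psi(\zeta)=\mathbb E\Big[\eta^{-1/2}\,\Phi\big(\zeta/\sqrt\eta\big)\Big].
$$

Let $\mathcal Z$ be the set of maximizers of $\Psi$. It does not depend on $g$, $\mu$ or $\beta$. By Lemma 1 below, it is a nonempty compact subset of the quadrant $\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta<0\}$.

Our main result, Theorem 3, states that $J_K$ has a minimizer for all large $K$, and that all minimizers $\xi_K$ satisfy

$$
\operatorname{dist}\big(\xi_K/\sqrt K,\ \mathcal Z\big)\to0,\qquad
J_K(\xi_K)=A_\beta\Big(E_0-\frac{G\max\Psi}{\sqrt K}\Big)+o(K^{-1/2}).\tag{3}
$$

To leading order, the design problem therefore requires no Helmholtz solves, and one design serves all confidence levels.

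The scale $\sqrt K$ is essential. Any choice $\xi'_K$ with $|\xi'_K|/\sqrt K\to0$ or $\infty$ gives

$$
J_K(\xi'_K)\ge A_\beta E_0-o(K^{-1/2}).\tag{4}
$$

This applies to the normal-incidence match $\xi=1$ and to Cremer's impedance. Finally, Proposition 1 shows that no boundary condition on the wall can remove more than $O(K^{-1/2})$. A uniform liner satisfying (3) is thus within a constant factor of any graded, nonlocal or active treatment.

## 4. Numerical illustration

Take $\eta=1$ and let $\ell/L$ be large with $x_1$ fixed, so that the weight in $\Phi$ is nearly the constant $\ell$. The table gives the best modulus for several phases. The entries come from the power series of $F$ and a coarse quadrature. They are not certified, and no proof uses them.

| $\arg\zeta$ | $0^\circ$ | $-45^\circ$ | $-60^\circ$ | $-67.5^\circ$ | $-75^\circ$ |
|---|---|---|---|---|---|
| best $\lvert\zeta\rvert/\sqrt L$ | 0.52 | 0.49 | 0.47 | 0.45 | 0.42 |
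| $\Phi/(\ell\sqrt L)$ | 0.56 | 0.77 | 0.84 | 0.86 | 0.84 |

The resulting design rule is

$$
\xi\approx(0.16-0.41i)\sqrt{kL}.
$$

It removes about one and a half times as much energy as the best purely resistive liner.

With the dimensions $x_1=0.21$, $L=1.08$, $\ell=5$ of [1] and $k=10$, maximizing $\Phi$ gives roughly $0.5-1.3i$. The full-order computation in [1] gives $1.154-1.425i$. The reactances are close, while the resistances differ by a factor of about two. Only qualitative agreement can be expected, since that nacelle is not a straight duct and the wavenumber is moderate.

## 5. Mathematical analyses

Throughout, $k$ is large, and $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $g$ and the geometry, unless stated otherwise. Unmarked norms are $L^2$ norms. We set

$$
h=ik/\xi=\sqrt k\,\nu ,
$$

so that $\nu=i/\zeta$ when $\xi=\sqrt k\,\zeta$. The parameter $\nu$ lies in the open upper half-plane $\mathbb H$. Let $\overline{\mathbb H}$ be its closure in the Riemann sphere. With $a=e^{-i\pi/4}/\sqrt2$, we write

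$$
\Phi[\nu]=\Phi(i/\nu)=\operatorname{Im}\nu\int_0^L(\ell-x_1-t)\,|F(a\nu\sqrt t)|^2dt .
$$

### 5.1. The boundary-layer problem

We use the following standard formulas [13, Chapter 7]:

$$
F(w)+F(-w)=2e^{w^2},\qquad F'=2wF-\frac2{\sqrt\pi},\qquad
F(w)=\frac{1-\frac12w^{-2}+O(w^{-4})}{\sqrt\pi\,w}.
$$

The last one holds as $w\to\infty$ with $\operatorname{Re}w\ge0$.

**Lemma 1.** *The function $\Phi[\nu]$ extends continuously to $\overline{\mathbb H}$, with value zero on $\mathbb R\cup\{\infty\}$. The set $\mathcal Z$ is a nonempty compact subset of $\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta<0\}$.*

**Proof.** Continuity at finite $\nu$ is clear. Let $w=a\nu\sqrt t$. Then

$$
|F(w)|\le C(1+|w|)^{-1}+2|e^{w^2}|\,\mathbf 1_{\{\operatorname{Re}w<0\}} .
$$

Here $\operatorname{Re}w^2=t\operatorname{Re}\nu\operatorname{Im}\nu$, and $\operatorname{Re}w<0$ forces $\operatorname{Re}\nu\le-|\nu|/\sqrt2$. Integration gives $\Phi[\nu]\lesssim|\nu|^{-1}\log|\nu|$ for $|\nu|\ge2$, which proves the first assertion. Consequently the positive continuous function $\Psi$ tends to zero at the boundary of the half-plane and at infinity. So $\mathcal Z$ is nonempty and compact.

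The function $F$ is bounded in the right half-plane, and $F(iy)=e^{-y^2}(1-i\operatorname{erfi}y)$. Hence $\operatorname{Re}F>0$ on the closed right half-plane. The function $Q(w)=-wF'(w)/F(w)$ is therefore analytic there, and it tends to $1$ at infinity. It is real on the positive real axis, and

$$
\operatorname{Im}Q(iy)=y\,\frac{d}{dy}\arctan(\operatorname{erfi}y)>0\qquad(y>0).
$$

By the maximum principle,

$$
\partial_\gamma\log|F(\rho e^{i\gamma})|=\operatorname{Im}Q(\rho e^{i\gamma})>0\qquad(\rho>0,\ 0<\gamma<\pi/2).\tag{5}
$$

Write $1/\zeta=\rho e^{i\delta}$. For fixed $\rho$, $\Psi$ is a positive superposition of the functions $\cos\delta\,|F(se^{i(\delta+\pi/4)})|^2$ with $s>0$. By (5) and $|F(\bar w)|=|F(w)|$, each of these is smaller on $(-\pi/2,0)$ than at $\delta=0$, and has positive derivative at $\delta=0$. Every maximizer thus has $\delta>0$, that is, $\operatorname{Im}\zeta<0$. ∎

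Let $\langle\cdot,\cdot\rangle$ be the bilinear pairing on $0<Y<\infty$. A *test function* is an element $\varphi$ of $C_c^\infty([0,\infty))$. It is *interior* if it vanishes near $0$. It is *$\nu$-admissible* if $\varphi'(0)=\nu\varphi(0)$, which means $\varphi(0)=0$ when $\nu=\infty$. The duct has three *sections*, $(0,x_1)$, $I$ and $(x_2,\ell)$. On a given section, *admissible* means $\nu$-admissible for $I$ and $0$-admissible for the other two.

For $x=x_1+t\in I$ define

$$
W=F(a\nu\sqrt t),\quad q=\nu W\quad(\nu\ne\infty),\qquad\qquad W=0,\quad q=\frac1{a\sqrt{\pi t}}\quad(\nu=\infty),
$$

and put $q=0$ outside $I$. These will be the limiting wall pressure and wall flux.

**Lemma 2.** *Let $\nu\in\overline{\mathbb H}$. There exist $V^\nu\in L^\infty(0,\ell;L^2(0,\infty))$ and $T\in L^\infty(0,\ell)$, with $T=W-1$ on $I$, such that for every test function*

$$
2i\langle V^\nu(x),\varphi\rangle=\int_0^x\Big(\langle V^\nu,\varphi''\rangle+\varphi'(0)T-\varphi(0)q\Big).\tag{6}
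$$

*On a section where $\varphi$ is admissible, the last two terms of the integrand add up to $-\varphi'(0)$. Moreover,*

$$
\int_0^\ell\Big(\|V^\nu(x)\|^2-\operatorname{Im}\int_0^xq\Big)dx=-\Phi[\nu].\tag{7}
$$

**Proof.** We construct the cosine transform of $V^\nu$. Put

$$
\hat V(x,s)=\frac i2\int_0^xe^{is^2(x-y)/2}q(y)\,dy,\qquad T_S(x)=\frac2\pi\int_0^S\hat V(x,s)\,ds .
$$

For $\tau>0$, the Fresnel integrals $\int_0^Se^{is^2\tau/2}ds$ are bounded by $C\tau^{-1/2}$ and converge to $e^{i\pi/4}\sqrt{\pi/(2\tau)}$. Since $|q|\le C_\nu t^{-1/2}$, the functions $T_S$ converge boundedly to

$$
T(x)=-\frac a{\sqrt\pi}\int_0^x\frac{q(y)}{\sqrt{x-y}}\,dy .
$$

For $j\ge-1$, convolution with $(\pi t)^{-1/2}$ maps $t^{j/2}/\Gamma(1+j/2)$ to the same expression with $j+1$ in place of $j$. This gives $T=W-1$ on $I$ in both cases, and with it the assertion about admissible $\varphi$.

We have $2i\partial_x\hat V=-s^2\hat V-q$, and so

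$$
\frac2\pi\int_0^S|\hat V(x,s)|^2ds=-\operatorname{Im}\int_0^xq\,\overline{T_S}.
$$

Letting $S\to\infty$ shows that $\hat V$ is the cosine transform of a function $V^\nu$ with $\|V^\nu(x)\|^2=-\operatorname{Im}\int_0^xq\bar T$. The integrand in (7) therefore equals $-\operatorname{Im}\int_0^xq\overline W$, and (7) follows.

For (6), multiply the equation for $\hat V$ by $\frac2\pi\hat\varphi$ and use $-s^2\hat\varphi=\widehat{\varphi''}+\varphi'(0)$. Then integrate over $(0,x)\times(0,S)$ and let $S\to\infty$. ∎

The weak limits below will only be square integrable, so we need uniqueness in that class.

**Lemma 3.** *Let $\nu\in\overline{\mathbb H}$ and $V\in L^2((0,t_0)\times(0,\infty))$. Suppose that $2i\frac d{dt}\langle V,\varphi\rangle=\langle V,\varphi''\rangle$ for all $\nu$-admissible $\varphi$, and that $\langle V,\varphi\rangle$ vanishes at $t=0$ for all interior $\varphi$. Then $V=0$.*

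**Proof.** Suppose first that $\nu$ is finite. If $\psi\in C_c^\infty(\mathbb R)$ is odd, then $\psi'+\nu\psi$ is $\nu$-admissible. Hence $\psi\mapsto\langle V,\psi'+\nu\psi\rangle$ defines an odd distribution $P\in L^2(0,t_0;H^{-1}(\mathbb R))$ with $2iP_t=P_{YY}$.

By the Fourier transform, $P$ is continuous on $[0,t_0]$ with values in $H^{-1}$, and its norm is constant. The hypothesis shows that $P(0)$ is supported at the origin. An element of $H^{-1}$ with this support is a multiple of the Dirac mass. Since $P(0)$ is odd, it vanishes.

Thus $P=0$, which means $V_Y=\nu V$ and $V=c(t)e^{\nu Y}$. Interior test functions give $2ic'=\nu^2c$ and $c(0)=0$, so $V=0$.

If $\nu=\infty$, apply the same argument with $P$ equal to the odd extension of $V$. ∎

### 5.2. Lower bounds for the energy

Different azimuthal orders decouple in (1), and $E$, $E_0$ and $G$ are additive over them. In Sections 5.2 and 5.3 it therefore suffices to treat one order $m$. We suppress the factor $e^{im\theta}/\sqrt{2\pi}$. Then $g=g(r)$, $G=|g(1)|^2$, and the transverse Laplacian is $\Delta_m=\partial_r^2+r^{-1}\partial_r-m^2r^{-2}$.

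Put $u(x)=p(x,1)$ and $v=e^{ikx}p-g$. Then

$$
v_{xx}-2ikv_x=-\Delta_m(v+g),\qquad v|_{x=0}=0,\qquad v_x|_{x=\ell}=0,\tag{8}
$$

$$
E-E_0=\|v\|^2+2\operatorname{Re}(v,g)_D.\tag{9}
$$

Introduce $Y=\sqrt k(1-r)$ and $V_k(x,Y)=r\,v(x,r)$, extended by zero for $Y>\sqrt k$. We have

$$
\|V_k\|^2\le\sqrt k\,\|v\|^2,\qquad \langle V_k,\varphi\rangle=\sqrt k\int_0^1v\,\varphi(Y)\,r\,dr .
$$

Fix a real test function $\chi$ equal to $1$ near $0$. We will use the fact that the problem $k^{-1}c''-2ic'=f$, $c(0)=c'(\ell)=0$, has the unique solution

$$
c(x)=\frac i2\Big(\int_0^xf+e^{2ikx}\int_x^\ell e^{-2iky}f\,dy-\int_0^\ell e^{-2iky}f\,dy\Big).\tag{10}
$$

**Proposition 1.** *Let $p\in H^1(D)$ satisfy the Helmholtz equation and the conditions of (1) on $\Gamma_1$ and $\Gamma_4$, with no condition on the wall. Then $\|p\|^2\ge E_0-Ck^{-1/2}$. More precisely, for each azimuthal order present in $g$,*

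$$
\sqrt k\,(\|p\|^2-E_0)\ge\sqrt k\,\|v\|^2-Ck^{1/4}\|v\|-Ck^{-1/2}.\tag{11}
$$

**Proof.** Orders absent from $g$ only add energy. For the others, let $\psi=\bar g(r)(1-\chi(Y))$ and $c(x)=\sqrt k\int v\psi\,r\,dr$. Then

$$
\sqrt k\,(v,g)_D=\int_0^\ell\big(\langle V_k,\bar g\chi\rangle+c\big)\,dx.\tag{12}
$$

The function $\psi$ vanishes near the wall. Also $\Delta_m\psi=-k\,\bar g(1)\chi''(Y)+O(k^{1/4})$ in $L^2(r\,dr)$. Testing (8) with $\psi$ shows that $c$ is given by (10) with

$$
f=\bar g(1)\langle V_k,\chi''\rangle+O\big(k^{-1/4}\|v\|+k^{-1/2}\big)\quad\text{in }L^2(0,\ell).\tag{13}
$$

Hence (12) is $O(k^{1/4}\|v\|+k^{-1/2})$, and (9) gives (11). The right side of (11) is bounded below. ∎

**Lemma 4.** *Consider solutions of (1) along a sequence $k\to\infty$, with $\nu_k\to\nu$ in $\overline{\mathbb H}$ and $k^{1/4}\|v\|$ bounded. Then*

$$
V_k\rightharpoonup g(1)V^\nu\ \text{ in }L^2,\qquad \sqrt k\,(v,g)_D\to\frac{iG}2\int_0^\ell\!\!\int_0^xq .
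$$

*If in addition $\nu\in\mathbb H$ and $\|u\|_{L^2(I)}$ is bounded, then $e^{ikx}u\rightharpoonup g(1)W$ in $L^2(I)$.*

**Proof.** It suffices to identify subsequential limits. Let $V_k\rightharpoonup V$ and $e^{-2ikx}V_k\rightharpoonup V^-$. The second limit represents a possible backward wave.

For a test function $\varphi$, put $c=\langle V_k,\varphi\rangle$. Green's formula in (8) gives

$$
k^{-1}c''-2ic'=-\langle V_k,\varphi''\rangle+g(1)\varphi'(0)-e^{ikx}u\,\big(\varphi'(0)-\nu_k\mathbf 1_I\varphi(0)\big)+o(1),\tag{14}
$$

with the error measured in $L^2(0,\ell)$.

Every $\nu$-admissible $\varphi$ is a limit of $\nu_k$-admissible ones. Indeed, we may add $(\nu_k-\nu)\varphi(0)Y\chi$ if $\nu$ is finite, and $\nu_k^{-1}\varphi'(0)\chi$ otherwise. For these functions the term containing $u$ vanishes on $I$. We now pass to the limit in distributions, both in (14) and in (14) multiplied by $e^{-2ikx}$. In the latter case the left side is $(k^{-1}\partial_x^2+2i\partial_x)(e^{-2ikx}c)$. On each section, and for admissible $\varphi$, we obtain

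$$
2i\tfrac d{dx}\langle V,\varphi\rangle=\langle V,\varphi''\rangle-g(1)\varphi'(0),\qquad
-2i\tfrac d{dx}\langle V^-,\varphi\rangle=\langle V^-,\varphi''\rangle .
$$

For interior $\varphi$, formula (10) holds on all of $(0,\ell)$ with $f=-\langle V_k,\varphi''\rangle+o(1)$. Multiplying it by $e^{-2ikx}$ and taking weak limits gives

$$
\langle V^-(x),\varphi\rangle=-\frac i2\int_x^\ell\langle V^-,\varphi''\rangle .
$$

This function is continuous across $x_1$ and $x_2$ and vanishes at $\ell$. Lemma 3, applied to the three sections from right to left, yields $V^-=0$.

The last two terms of (10) therefore tend to zero, and $\langle V(x),\varphi\rangle=-\frac i2\int_0^x\langle V,\varphi''\rangle$ for interior $\varphi$. Lemmas 2 and 3, applied from left to right, yield $V=g(1)V^\nu$.

Since $V^-=0$, formulas (10), (12) and (13) give

$$
\sqrt k\,(v,g)_D\to G\int_0^\ell\Big(\langle V^\nu(x),\chi\rangle+\frac i2\int_0^x\langle V^\nu,\chi''\rangle\Big)dx .
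$$

By (6), the integrand equals $\frac i2\int_0^xq$.

For the last assertion, take $\varphi=\chi$ in (14) and compare the limit with (6). Every weak limit $u_\infty$ of $e^{ikx}u$ satisfies $\nu u_\infty=g(1)q=g(1)\nu W$ on $I$. ∎

**Theorem 1.** *As $k\to\infty$, uniformly over all $\xi$ with $\operatorname{Re}\xi>0$,*

$$
E(k,\xi)\ge E_0-k^{-1/2}G\,\Phi(\xi/\sqrt k)-o(k^{-1/2}).
$$

**Proof.** Otherwise there are $\varepsilon>0$ and a sequence $k\to\infty$ along which $\sqrt k(E-E_0)\le-G\Phi[\nu_k]-\varepsilon$. By compactness we may assume that $\nu_k\to\nu$ in $\overline{\mathbb H}$. By (11), $k^{1/4}\|v\|$ is bounded. Now (9), Lemma 4, weak lower semicontinuity and (7) give

$$
\liminf\sqrt k\,(E-E_0)\ge G\int_0^\ell\Big(\|V^\nu(x)\|^2-\operatorname{Im}\int_0^xq\Big)dx=-G\Phi[\nu].
$$

This contradicts the continuity in Lemma 1. ∎

### 5.3. Edge diffraction and the upper bound

Weak convergence does not detect energy stored in modes near cut-off. The next estimate shows that this energy is negligible when $\xi/\sqrt k$ stays in a compact subset of the right half-plane. In this subsection, $\nu$ lies in a compact subset of $\mathbb H$ on which the constants may depend. Thus $|h|\asymp\operatorname{Im}h\asymp\sqrt k$.

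**Proposition 2.** *The field $Z=p_x+ikp$ and the wall pressure $u$ satisfy*

$$
\|u\|_{L^2(I)}\lesssim1,\qquad \|Z(0,\cdot)\|\lesssim k^{1/10}\sqrt{\log k},\qquad \|Z\|_{L^2(D)}\lesssim k^{29/40}\sqrt{\log k}.
$$

**Proof.** Test the equation for $p-p^{\rm h}$ with $p-p^{\rm h}$ and take imaginary parts. This gives

$$
\operatorname{Im}h\,\|u\|^2_{L^2(I)}\le|h|\,\|u\|_{L^2(I)}\|p^{\rm h}\|_{L^2(\Gamma_2)},
$$

which is the first bound. The other two take six steps.

*Step 1: modal equations.* Let $\phi_n$ be the real orthonormal Neumann eigenfunctions of $-\Delta_m$, with increasing eigenvalues $\lambda_n^2$ and boundary values $b_n=\phi_n(1)>0$. The standard properties of Bessel functions [13, Chapter 10] give $\lambda_{n+1}-\lambda_n\to\pi$ and $b_n^2=2/(1-m^2/\lambda_n^2)$, with $b_n^2=2$ if $m=0$. In particular,

$$
\lambda_{n+1}-\lambda_n\asymp1,\qquad b_n\asymp1 .
$$

Let $p_n,Z_n,g_n$ be the coefficients of $p,Z,g$, and put $\kappa_n^2=k^2-\lambda_n^2$.

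The wall datum $-h\mathbf 1_Iu$ belongs to $H^{1/4}$. By local regularity for the Neumann problem [14], $p\in H^{7/4}$ away from the two ends. Hence $u\in H^1(I)$, and the trace of $Z$ on the liner is $z=u'+iku$. Neumann expansions converge in $H^{3/4}(\Sigma)$, so $u=\sum b_np_n$ and $z=\sum b_nZ_n$ in $L^2(I)$. The first series thus converges in $H^1(I)$, and so uniformly. Odd reflection of $p-p^{\rm h}$ shows that $p$ is smooth near $\Gamma_1$.

We have $p_n''+\kappa_n^2p_n=b_nh\mathbf 1_Iu$. It follows that

$$
Z_n'-ikZ_n=\lambda_n^2p_n\quad\text{outside }\bar I,\tag{15}
$$

$$
Z_n''+\kappa_n^2Z_n=b_n\sigma,\qquad Z_n'(0)-ikZ_n(0)=\lambda_n^2g_n,\qquad Z_n(\ell)=0,\tag{16}
$$

where

$$
\sigma=h\mathbf 1_Iz+s_1\delta_{x_1}+s_2\delta_{x_2},\qquad s_1=hu(x_1),\quad s_2=-hu(x_2).
$$

In (16) the fan is absorbing and the outlet is a Dirichlet boundary. Define

$$
M=\sqrt k\,\big(1+|u(x_1)|+|u(x_2)|\big),\qquad N=M+k^{1/2}\|Z(0)\|+k^{1/4}\|z\|_{L^2(I)} .
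$$

Let $d_n=|Z_n'(0)|$, and let $|\sigma|$ be the total variation of $\sigma$. Then

$$
\sum d_n^2\lesssim kN^2,\qquad \|hz\|_{L^2(I)}+|\sigma|\lesssim k^{1/4}N.\tag{17}
$$

*Step 2: sums over modes.* Let $n=*$ be an index minimizing $|\lambda_n-k|$. If $n$ is at distance $j\ge1$ from this index, then $|\kappa_n^2|\gtrsim j(k+j)$. Call $n$ *regular* if $|\kappa_n|\ge k^{2/5}$. Every $n\ne*$ is regular, and summation over $j$ gives

$$
\sum_{\rm reg}|\kappa_n|^{-2}\lesssim k^{-4/5},\quad
\sum_{\rm reg}|\kappa_n|^{-3/2}\lesssim k^{-1/2},\quad
\sum_{{\rm reg},\,\lambda_n<k}\kappa_n^{-1}\lesssim1,\quad
\sum_{n\ne*}|\kappa_n|^{-4}\lesssim k^{-2}.\tag{18}
$$

Let $S_0(t)$ be the sum of $b_n^2\kappa_n^{-1}\sin\kappa_nt$ over $\lambda_n\le k/2$. Let $S_1(t)$ be the same sum over regular $n$ with $k/2<\lambda_n<k$. We claim that

$$
\|S_0\|^2_{L^2(0,\ell)}\lesssim k^{-1}\log k,\qquad \|S_1\|^2_{L^2(0,\ell)}\lesssim k^{-4/5}.\tag{19}
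$$

Group the propagating modes into blocks $B_j=\{n:j\le k-\kappa_n<j+1\}$. For $\lambda=\sqrt{s(2k-s)}$ and $0<s\le k$ we have $d\lambda/ds\le\sqrt{k/s}$. Hence $\#B_j\lesssim\sqrt{k/(j+1)}$. Majorizing $\mathbf 1_{(0,\ell)}$ by a Gaussian gives, for any coefficients $c_n$,

$$
\Big\|\sum c_ne^{\pm i\kappa_nt}\Big\|^2_{L^2(0,\ell)}\lesssim\sum_{n,n'}|c_nc_{n'}|e^{-(\kappa_n-\kappa_{n'})^2/4}\lesssim\sum_j\Big(\sum_{n\in B_j}|c_n|\Big)^2 .
$$

The coefficients of $S_0$ are $O(1/k)$, and the blocks occurring in $S_1$ have bounded size. This proves (19).

*Step 3: regular modes.* If $n$ is regular and $\lambda_n<k$, then

$$
Z_n(x)=Z_n(0)\cos\kappa_nx+Z_n'(0)\frac{\sin\kappa_nx}{\kappa_n}+b_n\int_0^x\frac{\sin\kappa_n(x-y)}{\kappa_n}\,d\sigma(y).\tag{20}
$$

If $n$ is regular and $\lambda_n>k$, put $\tau=|\kappa_n|$. Then

$$
Z_n(x)=-\frac{b_n}{2\tau}\int e^{-\tau|x-y|}d\sigma(y)+w_n(x),\qquad
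|w_n(x)|\lesssim\Big(|Z_n(0)|+\frac{|\sigma|}\tau\Big)e^{-\tau\min(x,\ell-x)}.\tag{21}
$$

Here $w_n$ solves $w_n''=\tau^2w_n$ and is estimated from its endpoint values. In both cases

$$
\|Z_n\|_\infty\lesssim|Z_n(0)|+\frac{d_n+|\sigma|}{|\kappa_n|}.\tag{22}
$$

Since $|\kappa_n|^2\gtrsim k$ for $n\ne*$, (17) and (18) imply

$$
\sum_{n\ne*}\|Z_n\|_\infty^2\lesssim N^2,\qquad\text{and}\qquad \|Z_*\|_\infty\lesssim k^{1/10}N\ \text{ if $*$ is regular}.\tag{23}
$$

*Step 4: the mode at cut-off.* Suppose that $*$ is not regular. We claim that

$$
|Z_*(x_1)|+|Z_*(x_2)|\lesssim N,\qquad \|Z_*\|_\infty\lesssim k^{1/8}N.\tag{24}
$$

Put $\omega=\max(|\kappa_*|,k^{1/4})\le k^{2/5}$. Let $\psi\in C_c^\infty(I)$ satisfy $\|\psi\|+\omega^{-2}\|\psi''\|\le1$. By (16),

$$
\kappa_n^2\int Z_n\psi=b_n\int hz\psi-\int Z_n\psi'' .
$$

Together with (17), (18) and (23), this gives

$$
\sum_{n\ne*}\Big|\int Z_n\psi\Big|\lesssim(k^{-11/20}+\omega^2/k)N .
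$$

On $I$ we have $b_*Z_*=z-\sum_{n\ne*}b_nZ_n$. Therefore

$$
\Big|\int Z_*\psi\Big|\lesssim(k^{-1/4}+\omega^2/k)N.\tag{25}
$$

On a unit interval, and uniformly for $\gamma\in[-1,1]$,

$$
\|y\|_{C^1}\lesssim\|y''+\gamma y\|_{L^2}+\|y\|_{H^{-2}} .
$$

To see this, subtract the solution with the same right side and zero Cauchy data. The remainder lies in a two-dimensional space, on which the two norms are equivalent, uniformly in $\gamma$ by compactness.

Rescale this inequality to subintervals of $I$ of length $1/\omega$. Using (25) and $\omega^{-2}\|hz\|\lesssim k^{-1/4}N$, we obtain

$$
\sup_I\big(|Z_*|+\omega^{-1}|Z_*'|\big)\lesssim\omega^{1/2}(k^{-1/4}+\omega^2/k)N .
$$

The right side is $O(N)$, and it is $O(k^{-1/8}N)$ when $\omega=k^{1/4}$. This proves the first part of (24).

It remains to bound $Z_*$ on the hard sections. If $\kappa_*^2<0$, then $|Z_*|^2$ is convex on each of them, and the endpoint values of $Z_*$ are $O(N)$. If $\kappa_*^2\ge0$, we solve from the adjacent edge, where $Z_*'$ jumps by $O(M)$. This gives

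$$
|Z_*|\lesssim N+\frac{\sup_I|Z_*'|+M}{1+|\kappa_*|}.
$$

The bound is $O(N)$ when $\omega=|\kappa_*|$ and $O(k^{1/8}N)$ when $\omega=k^{1/4}$. This proves (24).

*Step 5: the energy identity.* Multiply (16) by $\bar Z_n$, integrate, take imaginary parts and sum over $n$. The result is

$$
k\|Z(0)\|^2+\operatorname{Im}h\,\|z\|^2_{L^2(I)}=-\operatorname{Im}\sum_n\lambda_n^2g_n\overline{Z_n(0)}-\sum_{e=1,2}\sum_nb_n\operatorname{Im}\big(s_e\overline{Z_n(x_e)}\big).\tag{26}
$$

We estimate the last sum, which also establishes its convergence.

There are $O(k)$ regular propagating modes. By (17)–(20), their contribution to $\sum b_nZ_n(x_e)$ is at most a constant times

$$
\sqrt k\,\|Z(0)\|+k^{-2/5}\Big(\sum d_n^2\Big)^{1/2}+M+\|S_0+S_1\|\,\|hz\|\lesssim k^{1/10}N .
$$

For a regular evanescent mode, (21) gives

$$
Z_n(x_e)=-\frac{b_ns_e}{2\tau}+O\big(\tau^{-3/2}k^{1/4}N+e^{-c\tau}N\big),\qquad c>0.
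$$

The first term is a real multiple of $s_e$, so it contributes nothing to (26). By (18), the remainders sum to $O(N)$. A nonregular mode is covered by (24).

Thus (26) implies $N^2\lesssim M^2+\|Z(0)\|+k^{1/10}MN$, and hence

$$
N\lesssim k^{1/10}M.\tag{27}
$$

*Step 6: the pressure at the edges.* For $\lambda_n\le k/2$, solve for $p_n$ from the data $p_n(0)=g_n$ and $p_n'(0)=Z_n(0)-ikg_n$. By (19) and the bound on $\|u\|_{L^2(I)}$,

$$
\Big|\sum_{\lambda_n\le k/2}b_np_n(x_e)\Big|\lesssim1+k^{-1/2}\|Z(0)\|+\|S_0\|\,\|hu\|_{L^2(I)}\lesssim\sqrt{\log k}+k^{-1}N .
$$

On the hard sections $Z_n''=-\kappa_n^2Z_n$, so $|Z_n'|\lesssim(1+|\kappa_n|)\|Z_n\|_\infty$ there. For $\lambda_n>k/2$, (15) then gives $|p_n(x_e)|\lesssim\lambda_n^{-1}\|Z_n\|_\infty$. We use $\|Z_*\|_\infty\lesssim k^{1/8}N$ for the index $*$, and (22) for the others. Since $\sum_{\lambda_n>k/2}\lambda_n^{-2}\lesssim k^{-1}$, the Cauchy–Schwarz inequality yields

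$$
\sum_{\lambda_n>k/2}|p_n(x_e)|\lesssim\big(k^{-7/8}+k^{-1}+k^{-9/10}+k^{-13/20}\big)N .
$$

The last three terms come from $Z_n(0)$, $d_n$ and $|\sigma|$, respectively.

Combining these bounds with (27), we find

$$
M\lesssim\sqrt{k\log k}+k^{-1/20}M .
$$

Hence $M\lesssim\sqrt{k\log k}$ and $N\lesssim k^{3/5}\sqrt{\log k}$. Finally, $\|Z(0)\|\le k^{-1/2}N$ by definition, and $\|Z\|\lesssim k^{1/8}N$ by (23) and (24). ∎

**Remark 1.** We have not optimized these exponents. What matters below is that $29/40<3/4$ and $1/10<1/2$.

**Theorem 2.** *As $k\to\infty$, uniformly for $\zeta$ in compact subsets of $\{\operatorname{Re}\zeta>0\}$,*

$$
E(k,\sqrt k\,\zeta)=E_0-k^{-1/2}G\,\Phi(\zeta)+o(k^{-1/2}).
$$

**Proof.** By Theorem 1, it suffices to prove the upper bound along sequences with $\nu_k\to\nu\in\mathbb H$. Multiply the Helmholtz equation by $(\ell-x)\bar p$, integrate and take imaginary parts:

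$$
\operatorname{Im}(p_x,p)_D-\ell\operatorname{Im}(p_x(0),g)_\Sigma=\operatorname{Im}h\int_I(\ell-x)|u|^2 .
$$

Substituting $p_x=Z-ikp$ gives

$$
\sqrt k\,(E-E_0)=-\operatorname{Im}\nu_k\int_I(\ell-x)|u|^2+k^{-1/2}\operatorname{Im}\big[(Z,p)_D-\ell\,(Z(0),g)_\Sigma\big].\tag{28}
$$

Since $v_x=e^{ikx}Z$, we have

$$
(Z,p)_D=(v_x,v)_D+(v(\ell),g)_\Sigma,\qquad \|v(\ell)\|^2\le2\|Z\|\,\|v\| .
$$

Thus $|(Z,p)_D|\lesssim\|Z\|\,\|v\|+1$. By Proposition 2, the last term of (28) is $o(1)\,(1+k^{1/4}\|v\|)$.

The first term on the right of (28) is nonpositive, so (11) shows that $k^{1/4}\|v\|$ is bounded. The last term of (28) therefore tends to zero, and Lemma 4 gives $e^{ikx}u\rightharpoonup g(1)W$. By weak lower semicontinuity,

$$
\limsup\sqrt k\,(E-E_0)\le-G\operatorname{Im}\nu\int_I(\ell-x)|W|^2=-G\Phi[\nu].\qquad∎
$$

### 5.4. Analysis of the optimization problem

**Theorem 3.** *Under the assumptions of Section 2, $J_K$ attains its minimum over $\{\operatorname{Re}\xi>0\}$ for all large $K$. Every choice of minimizers $\xi_K$ satisfies (3). In particular, there are constants $c,C>0$ such that, for large $K$,*

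$$
c\sqrt K\le\operatorname{Re}\xi_K\le C\sqrt K,\qquad c\sqrt K\le-\operatorname{Im}\xi_K\le C\sqrt K .
$$

*If $\xi'_K/\sqrt K$ eventually leaves every compact subset of the right half-plane, then (4) holds.*

**Proof.** Choose $t_\beta$ so that the event $\mathcal A=\{|\mu|^2>t_\beta\}$ has probability $1-\beta$. Then $\mathbb E[|\mu|^2\mathbf 1_{\mathcal A}]=(1-\beta)A_\beta$.

Let $X=|\mu|^2E(K\eta,\sqrt K\zeta)$. For every $\alpha$ we have $[X-\alpha]^+\ge(X-\alpha)\mathbf 1_{\mathcal A}$. By (2), independence and Theorem 1,

$$
J_K(\sqrt K\zeta)\ge A_\beta\,\mathbb E\,E(K\eta,\sqrt K\zeta)\ge A_\beta\big(E_0-K^{-1/2}G\,\Psi(\zeta)\big)-o(K^{-1/2}),\tag{29}
$$

uniformly over the whole half-plane.

Now let $\zeta$ lie in a compact set, and take $\alpha=t_\beta E_0$ in (2). By Theorem 2,

$$
X-\alpha=E_0(|\mu|^2-t_\beta)+O(K^{-1/2}).
$$

The difference $[X-\alpha]^+-(X-\alpha)\mathbf 1_{\mathcal A}$ is therefore $O(K^{-1/2})$, and it vanishes unless $\big||\mu|^2-t_\beta\big|\le CK^{-1/2}$. The probability of this event tends to zero because $|\mu|^2$ has no atoms. Using Theorem 2 again, we conclude that

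$$
J_K(\sqrt K\zeta)=A_\beta\big(E_0-K^{-1/2}G\,\Psi(\zeta)\big)+o(K^{-1/2})\tag{30}
$$

locally uniformly.

Let $\mathcal N$ be any compact neighborhood of $\mathcal Z$ in the right half-plane. By Lemma 1, the supremum of $\Psi$ outside $\mathcal N$ is smaller than $\max\Psi$. Fix $\zeta_*\in\mathcal Z$. By (29) and (30), for large $K$,

$$
\inf_{\zeta\notin\mathcal N}J_K(\sqrt K\zeta)>J_K(\sqrt K\zeta_*).
$$

The function $J_K$ is continuous, since $E$ is continuous and CVaR is Lipschitz in the supremum norm. So its minimum is attained, and only in $\sqrt K\,\mathcal N$.

As $\mathcal N$ is arbitrary, this and (30) prove (3). The bounds on resistance and reactance follow from Lemma 1. Finally, (4) follows from (29), because $\Psi(\xi'_K/\sqrt K)\to0$. ∎

## 6. Concluding remarks

For a straight circular intake, the CVaR liner problem reduces at high frequency to maximizing one explicit function of a complex variable. The optimal resistance and reactance both have size $\sqrt K$, and the reactance is negative. The confidence level enters the leading-order objective only through the factor $A_\beta$. The last two properties agree with the computations in [1]. The optimal reduction has order $K^{-1/2}$, the thickness of the diffraction layer along the wall, and no other wall treatment improves this order.

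The analysis has limits. We have not proved that $\Psi$ has a single maximizer, and the compactness argument gives no rate of convergence. The modal content of the source is fixed as $K$ grows, and there is no mean flow. A flared nacelle, or fan modes whose order grows in proportion to $K$, can send sound onto the liner at oblique angles and may lead to a different scaling.

## References

[1] H. Yang, M. Gunzburger, Algorithms and analyses for stochastic optimization for turbofan noise reduction using parallel reduced-order modeling, arXiv:1611.00671 (2016).

[2] Y. Cao, M. Y. Hussaini, H. Yang, Estimation of optimal acoustic liner impedance factor for reduction of radiated engine noise, Int. J. Numer. Anal. Model. 4 (2007).

[3] L. Cremer, Theorie der Luftschall-Dämpfung im Rechteckkanal mit schluckender Wand und das sich dabei ergebende höchste Dämpfungsmaß, Acustica 3 (1953) 249–263.

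[4] B. J. Tester, The optimization of modal sound attenuation in ducts, in the absence of mean flow, J. Sound Vib. 27 (1973) 477–513.

[5] E. J. Rice, Attenuation of sound in soft walled circular ducts, NASA TM X-52442 (1968).

[6] R. J. Beckemeyer, D. T. Sawdy, Optimization of duct acoustic liners of finite length, J. Acoust. Soc. Am. 57 (1975) S16.

[7] J. W. Posey, High frequency sound attenuation in short flow ducts, NASA TM 78708 (1978).

[8] F. Magoulès, T. P. K. Nguyen, P. Omnes, A. Rozanova-Pierrat, Optimal absorption of acoustic waves by a boundary, arXiv:2003.13250 (2020).

[9] V. A. Fock, Electromagnetic Diffraction and Propagation Problems, Pergamon, 1965.

[10] A. I. Korolkov, A. V. Shanin, High-frequency wave diffraction by an impedance segment at oblique incidence, Acoust. Phys. 62 (2016).

[11] S.-I. Thomasson, On the absorption coefficient, Acustica 44 (1980) 265–273.

[12] R. T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, J. Risk 2 (2000) 21–41.

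[13] F. W. J. Olver et al. (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

[14] J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications I, Springer, 1972.
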